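# THE PRICE OF NOT FORGETTING IS A SQUARE ROOT: THE MEMORY-FORGETTING-REPLAY TRADEOFF IN CONTINUAL FORECASTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A forecaster that must stay accurate on every regime it has served can cover its condition space by $N$ cells and freeze one expert in each. In hindsight it would need only the $H$ bits that identify the true drift within a known family. We determine where the worst-case cost of not forgetting lies between these two numbers: up to a logarithm, it is their geometric mean. For every family, a deterministic learner that only appends to its memory, and never changes a forecast it has served, needs $H$ experts and $O(\sqrt{NH})$ routing keys. For some families every learner needs $\Omega(\sqrt{NH})$ bits, even if it is randomized and rewrites freely. This is one endpoint of a complete tradeoff. With $p$ passes and permission to lose a $\delta$-fraction of the cells, the memory beyond the experts is $H\min\{N/H,1/\delta\}^{1/(2p)}$, and this is tight up to polylogarithmic factors. For parametric drift over a condition space of dimension $D$, the optimal one-pass error at memory $M$ is therefore about $M^{-2/D}$, whereas covering certifies $M^{-1/D}$. The results concern memory: the family must be known, and the learner enumerates a net of it.

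## 1 INTRODUCTION

Old regimes return, so a deployed forecaster is judged on its past as well as its present. Freezing one expert per regime protects the past at a cost in memory. Anonymous (2027) bound that cost by a covering argument: on a condition space of dimension $D$, memory $M$ buys error of order $M^{-1/D}$. They match the exponent on the class of all anchored Lipschitz translations.

Their lower bound applies to an encoder that sees the whole drift at once. It measures the cost of describing a very large class, and would be the same if nothing arrived sequentially. The cost of *not forgetting* appears only when the drift has structure. Suppose it comes from a family with a few parameters. A few numbers describe it in hindsight, but the early regimes may not determine them. When a later regime forces a revision, the learner must know where the revision may safely be applied. That depends on which conditions it has already served.

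It may seem that the learner must then remember every cell it has visited. We show that it can avoid this. It commits in advance to forecasts for all cells on which the plausible drifts nearly agree, whether or not they have been visited. These commitments can be recomputed, so they cost no memory. The learner then *increases* the weight of each drift that a commitment would hurt, which prevents any one drift from being hurt often. It records only the visits that its commitments fail to explain.

Our contributions are:

- **A square-root certificate for every drift family** (Theorem 1). Exact retention takes $H$ experts and $O(\sqrt{NH})$ keys, for any stream length, any order and arbitrary forecast laws.
- **The full tradeoff with forgetting and replay** (Theorems 1–2). Memory scales as $H\min\{N/H,1/\delta\}^{1/(2p)}$, with a lower bound against all learners.
- **Sharp geometric exponents** (Corollary 1). If the family has entropy exponent $\kappa\le D$, the one-pass rate is $M^{-2/(D+\kappa)}$ up to logarithms. The covering rate is the endpoint $\kappa=D$.
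- **Sublinear memory in the number of tasks** (Corollary 2). In the PAC model of Chen et al. (2022), knowing the pooled unlabeled distribution reduces the dependence of one-pass memory on the number $k$ of tasks from $k$ to $\sqrt k$.

## 2 RELATED WORK

**Covering certificates.** We take the condition-observable model, the Wasserstein loss and the translation class from Anonymous (2027). Their budget counts expert parameters and excludes routing. We count both, and find that for structured families routing is the dominant cost.

**Memory in continual learning.** The closest result is due to Chen et al. (2022). For $k$ tasks, VC dimension $V$, error $\xi$ and a sufficiently large universe of size $N$, they prove a one-pass lower bound of $\Omega(kV\log N/\xi)$ bits. Their $p$-pass upper bound scales as $(k/\xi)^{2/p}$. Their basic construction already gives a lower bound of order $\sqrt N$, but they give no upper bound of that order. Knoblauch & Diethe (2026), correcting Knoblauch et al. (2020), prove memory lower bounds for learners that must output one feasible parameter. Dagan et al. (2019) and Xu (2026) treat linear predictors and protective linear updates. Our learner combines several predictors through a router, and our lower bounds allow arbitrary decoders.

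**Reweighting.** Our experts come from the halving algorithm (see Littlestone, 1988). Raising the weights of violated constraints is a classical device (Clarkson, 1995). The nearest use of it is the deterministic algorithm of Chase & Mehalel (2024) for apple tasting (Helmbold et al., 2000). It upweights the hypotheses that an unverified prediction would hurt, and makes $O(\sqrt{TH})$ mistakes in $T$ rounds. For one pass and zero forgetting, our potential is a variant of theirs. The new step is to commit on unvisited cells, which replaces $T$ by $N$ and makes the weights recoverable from a short log. The hierarchy of revisions that handles general $\delta$ and $p$ is also, to our knowledge, new.

**Theoretical tools.** The one-pass lower bound adds a random sampler to the construction of Chen et al., which gives the sharp dependence on $H$ and $\delta$. The multi-pass bound uses established methods: the game of Karchmer & Wigderson (1990) on an alternating tree, round elimination (Nisan & Wigderson, 1993; Miltersen et al., 1998), conditional information cost (Bar-Yossef et al., 2004) and message compression (Harsha et al., 2010).

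## 3 METHOD

We set up the model (Section 3.1), state the certificate (Section 3.2), describe the learner (Section 3.3) and give the lower bound (Section 3.4). The appendices contain the proofs.

### 3.1 PROBLEM SETUP

The true drift is a map $f:\mathcal C\to\mathcal P_2(\mathbb R^d)$ in a known family $\mathcal F$. An arbitrary sequence of conditions $c_1,\dots,c_T$ is presented $p$ times in the same order. We number the arrivals $1,\dots,pT$. Fix a resolution $\varepsilon\ge0$.

**Assumption 1 (Two covers).** There is a public partition of $\mathcal C$ into $N\ge2$ cells, with $x(c)\in[N]$ denoting the cell of $c$. There is also a public set $\mathcal G$ of at most $2^H$ maps $[N]\to\mathcal P_2(\mathbb R^d)$, where $H\ge1$ is an integer. For each $f\in\mathcal F$, some $g^\star\in\mathcal G$ satisfies $W_2(f(c),g^\star(x(c)))\le\varepsilon$ for all $c$.

**Assumption 2 (In-distribution fit).** Each cell $x$ has a public codebook $Z_x$ of at most $2^q$ laws. When $c$ arrives, the learner obtains an expert $y\in Z_{x(c)}$ with $W_2(y,f(c))\le\varepsilon$. The fitting error may be adversarial.

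For $L$-Lipschitz drifts, Assumption 1 follows from an $\varepsilon/(2L)$-net of $\mathcal C$ and an $\varepsilon/2$-net of $\mathcal F$ in the uniform $W_2$ metric. At the cost of tripling $\varepsilon$, one can always take $q\le H$ by rounding experts to $\{g(x):g\in\mathcal G\}$.

An *$M$-bit learner* keeps one of $2^M$ states between arrivals and is told when a pass ends. A decoder turns its state and a query $c$ into a forecast $\hat f(c)$. Experts, keys, samples and clocks all count towards $M$. Random bits are free.

Fix a public probability distribution $\pi$ on the cells. A cell is *lost at accuracy $\alpha$* if it contains a served condition $c$ with $W_2(\hat f(c),f(c))>\alpha$. A learner is *$(\alpha,\delta)$-retaining* if, for every drift and stream, with probability at least $2/3$ the cells lost after the last pass have $\pi$-mass at most $\delta$. When $\delta=0$, no cell may be lost. Put

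$$K:=\min\Big\{\frac NH,\frac4\delta\Big\},\qquad B:=\big\lceil K^{1/(2p)}\big\rceil .$$

### 3.2 THE UPPER CERTIFICATE

**Theorem 1 (Memory-forgetting-replay certificate).** *Under Assumptions 1–2, for every $\pi$, $\delta\in[0,1]$ and $p\ge1$, there is a deterministic $(55\varepsilon,\delta)$-retaining learner that stores at most $H$ experts and $7HB$ keys. It uses*

$$M=O\big(Hq+HB\log(NpT)\big)\ \text{bits}.\tag{1}$$

*For $p=1$ the memory is append-only, $\log(NpT)$ improves to $\log N$, and the guarantee holds at every time with accuracy $31\varepsilon$. If also $\delta=0$, the forecast at a condition never changes once that condition has been served.*

For $p=1$, $\delta=0$ and $H\le N$, this is at most $14\sqrt{NH}$ keys. For $p=1$ and a budget of $m\ge7H$ keys, the lost mass is $O((H/m)^2)$. The usual guarantee for refitting on a random replay buffer of $m$ examples is $O(H/m)$.

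### 3.3 THE LEARNER

**The expert layer.** Maintain a set $\mathcal V\subseteq\mathcal G$, initially all of $\mathcal G$. The *guess* at $x$ is the first $z\in Z_x$ that maximizes the number of $g\in\mathcal V$ with $W_2(g(x),z)\le2\varepsilon$. If an arriving expert $y$ is more than $4\varepsilon$ from the guess at its cell $x$, store $(x,y)$ and delete from $\mathcal V$ every $g$ with $W_2(g(x),y)>2\varepsilon$. In either case, pass $(x,z)$ to the router, where $z$ is the guess after the update. Put $\rho:=6\varepsilon$.

**Lemma 1.** *At most $H$ experts are stored, and every pair passed to the router satisfies $W_2(z,g^\star(x))\le\rho$.*

Every served condition is thus answered accurately by some prefix of the expert log. If an oracle named that prefix at query time, $H$ experts would suffice. The rest of the cost is routing.

**The router.** Give cell $x$ the *size* $\sigma(x):=\min\{1,4H\pi(x)/\delta\}$, with $\sigma\equiv1$ if $\delta=0$. Then

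$$\sum_x\sigma(x)\le HK\le HB^{2p}.\tag{2}$$

A cell is *heavy* if $\sigma(x)=1$ and *light* otherwise. Its *cap* is $2p-1$ if it is heavy and $2p$ if it is light. Set

$$\gamma:=\frac1{8B},\qquad \eta_\ell:=B^{\ell-2p}\quad(1\le\ell\le2p).$$

Each $g\in\mathcal G$ starts with weight $w(g)=1$. Each cell starts *open*, at level $0$, with no label. A closed cell never changes again.

Say that $g$ *disagrees* with $z$ at $x$ if $W_2(g(x),z)>\rho$. Call $z\in Z_x$ a *consensus* at $x$ if the maps that disagree with it carry at most a $\gamma$-fraction of the total weight. The router repeats the following round.

1. **Commit.** Scan the open cells below their caps in a fixed order. At cell $x$, look for a consensus that is more than $2\rho$ from the current label. If $x$ has no label, any consensus qualifies. If there is one, *move* $x$: make the first such consensus its label and raise its level by one. The move has *load* $\eta_\ell\sigma(x)$, where $\ell$ is the new level. A cell that reaches level $2p$ is closed. As soon as the total load of the round is at least $1$, skip to Step 3.

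2. **Listen.** Read arrivals $(x,z)$ until one is recorded. If $x$ is closed, ignore the arrival. If $x$ is open and has a label within $2\rho$ of $z$, *accept* the arrival and store nothing. Otherwise *record* it: store the key $x$ and close the cell. Its final label is its old label if that is within $4\rho$ of $z$, and $z$ otherwise.

3. **Reweight.** Let $u(g)$ be the total load of this round's moves whose new label $g$ disagrees with. Multiply $w(g)$ by $1+u(g)/2$. If $(x,z)$ was recorded, give weight zero to every $g$ that disagrees with $z$ at $x$.

One more rule applies when $p\ge2$. Immediately after each arrival $t>T$, *seal* (close) every open cell that had a label at arrival $t-T$ and whose labels at arrivals $t-T,\dots,t$ all lie within $6\rho$ of its present label.

The forecast at $c$ is the label of $x(c)$, and is arbitrary if there is none. Weights, levels and labels are recomputed from the log and are not stored.

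The exponent has two sources. The bound on the total size of wrong labels falls by a factor $B$ per level. A visited cell that stays open must climb two levels per additional pass.

### 3.4 A MATCHING LOWER BOUND

A *binary family* has $\mathcal C=[N]$, singleton cells and uniform $\pi$. Its forecasts take two values at $W_2$-distance $1$. Assumptions 1–2 then hold with $\varepsilon=0$ and $q=1$.

**Theorem 2 (Lower bound for all learners).** *There are absolute constants $\beta_0,C_0>0$ with the following property. Let $C_0\log_2N\le H\le N$, $0\le\delta\le\beta_0$ and $p\ge1$. There is a binary family with at most $2^H$ members for which every $(\alpha,\delta)$-retaining learner with $\alpha<1/2$ needs*

$$M\ge\begin{cases}\beta_0HK^{1/2},&p=1,\\[4pt] \beta_0H\max\Big\{1,\dfrac{K^{1/(2p)}}{p^3\log_2N}\Big\},&p\ge2,\end{cases}\tag{3}$$

*already on streams of length at most $N$.*

For one pass, (1) and (3) differ by a factor $O(\log N)$. For every $p$ they differ by $\operatorname{polylog}N$ on these streams, since $B\le2$ once $p\ge\log_2N$ and further passes can be ignored. In particular, permission to lose up to $H$ cells saves at most a logarithmic factor in one pass.

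## 4 CONSEQUENCES

### 4.1 THE OPTIMAL MEMORY-ERROR EXPONENT

Suppose $\mathcal C$ has diameter $R$, and that for $0<s\le R$ its covering number at radius $s$ lies between $a_1(R/s)^D$ and $a_2(R/s)^D$, where $a_1,a_2,D>0$.

For $0\le\kappa\le D$, a *$\kappa$-family* is a set of $L$-Lipschitz drifts whose metric entropy at scale $\varepsilon$, in the uniform $W_2$ metric, is $O(\varepsilon^{-\kappa}+\log(1/\varepsilon))$. A family that depends in a Lipschitz way on finitely many bounded parameters has $\kappa=0$.

The anchored translation class $\mathcal T_L^0$ consists of the maps $c\mapsto(\mathrm{id}+\tau(c))_\#\nu_0$, where $\nu_0$ is a fixed law and $\tau$ is $L$-Lipschitz and vanishes at an anchor $c_\circ$.

**Corollary 1 (Sharp exponent).** *Fix $p$. Suppose that experts of accuracy $\varepsilon$ cost $\operatorname{polylog}(1/\varepsilon)$ bits and, if $p\ge2$, that $T\le\operatorname{poly}(1/\alpha)$. Then every $\kappa$-family has an $(\alpha,0)$-retaining learner with*

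$$M=\tilde O\Big(\alpha^{-\kappa-\frac{D-\kappa}{2p}}\Big).\tag{4}$$

*Conversely, there is one $\kappa$-family inside $\mathcal T_L^0$ that requires this much memory, up to logarithmic factors, for all small $\alpha$. This holds even if the learner observes each $f(c_t)$ exactly.*

The premise on experts can always be met if $\kappa=0$ or $\mathcal F\subseteq\mathcal T_L^0$. Table 1 inverts (4). All displacements in the hard family are multiples of one vector, so low drift rank does not remove the cost.

Table 1: Optimal worst-case error at memory $M$, up to logarithmic factors.

| Family | One pass | $p$ passes |
|---|---|---|
| $\kappa=0$ | $M^{-2/D}$ | $M^{-2p/D}$ |
| $0<\kappa<D$ | $M^{-2/(D+\kappa)}$ | $M^{-2p/(D+(2p-1)\kappa)}$ |
| $\kappa=D$ | $M^{-1/D}$ | $M^{-1/D}$ |

### 4.2 CONTINUAL PAC LEARNING

In the model of Chen et al. (2022), $k$ tasks arrive in turn on a universe of size $N$. One hypothesis from a class of VC dimension $V\ge1$ labels all of them. The learner may draw any number of samples from the current task.

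**Corollary 2.** *Suppose every task's input law is at most $\chi\pi$ pointwise, for a public distribution $\pi$. Then a one-pass learner achieves error at most $\xi\in(0,1)$ on all tasks, with probability $0.99$, using*

$$O\big(V\log^2N\sqrt{\chi/\xi}+\log k\big)\ \text{bits}.$$

If $\pi$ is the average of the $k$ input laws, one can take $\chi=k$. The linear lower bound of Chen et al. therefore depends on the pooled unlabeled distribution being unknown.

## 5 LIMITATIONS

The family must be known and must contain the truth up to $\varepsilon$. The learner enumerates $\mathcal G$, so it is not computationally efficient in general. As in Chen et al. (2022), the lower bounds apply to the retained state, and that is the memory Theorem 1 counts. Appendix B also bounds scratch space for one pass and zero forgetting.

Optimality is in the worst case over families, and a particular family may be much cheaper. The accuracy constants are not optimized, and logarithmic gaps remain. We assume fitted experts and do not study the sample cost of fitting them. We report no experiments.

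## 6 CONCLUSION

Describing a drift costs its entropy $H$, and covering its conditions costs $N$ experts. Learning it sequentially without forgetting costs about $\sqrt{NH}$ in the worst case, and for structured families this memory is spent on routing. Forgetting and replay lower the cost according to the law $H\min\{N/H,1/\delta\}^{1/(2p)}$. The main remaining question is which families admit an efficient router with this memory.

## A NOTATION AND STANDARD TOOLS

We write $\mathbb I$ for mutual information and $\mathrm{KL}$ for relative entropy, both in bits. Besides the inequalities of Hoeffding and Pinsker, we use three facts.

**(F1) Chernoff bound.** If $X$ is a sum of independent indicators with mean at most $m$, then $\Pr[X\ge s]\le(em/s)^s$ for $s\ge m$.

**(F2) Data processing.** If an event has probability at most $2^{-a}$ under the product of the marginals of $X$ and $Y$, then its probability under their joint law is at most $(\mathbb I(X;Y)+1)/a$.

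**(F3) Rejection sampling** (Harsha et al., 2010). Let $P,P_0$ be laws on a finite set with $\Delta:=\mathrm{KL}(P\|P_0)<\infty$. Two parties share an infinite i.i.d. sample from $P_0$. A randomized sender who knows $P$ can select an index whose sample has law exactly $P$. Under a fixed prefix-free code, the index has expected length at most $\Delta+2\log_2(\Delta+1)+O(1)$.

## B PROOF OF THEOREM 1 (UPPER CERTIFICATE)

**Proof of Lemma 1.** Every arriving expert is within $2\varepsilon$ of $g^\star(x)$, so $g^\star$ is never deleted. When $y$ is stored, the closed $2\varepsilon$-balls around $y$ and around the old guess are disjoint. The ball around the guess contains $g(x)$ for at least as many $g\in\mathcal V$ as the ball around $y$. So $|\mathcal V|$ is at least halved, which can happen at most $H$ times.

If $y$ is not stored, the guess is within $4\varepsilon+2\varepsilon$ of $g^\star(x)$. If $y$ is stored, its ball contains $g(x)$ for every remaining $g$. So does the ball around the new guess, which is therefore within $2\varepsilon$ of $g^\star(x)$. □

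The router makes at most $2pN$ moves, so it always returns to Step 2. For the analysis, complete its last round by applying Step 3.

**Step 1 (each key makes progress).** Suppose $(x,z)$ is recorded while $x$ is below its cap. We claim that $z$ is not a consensus under this round's weights.

The round reached Step 2, so its scan examined $x$. If $x$ was not moved and $z$ were a consensus, then $z$ would have qualified, a contradiction. If $x$ was moved, its label is a consensus. Since $\gamma<1/2$, any two consensuses agree with a common map and are within $2\rho$ of each other. But $z$ is more than $2\rho$ from the label. This proves the claim.

Such a record therefore eliminates maps carrying more than a $\gamma$-fraction of the weight. Let $s$ be the number of these records.

Let $A_\ell$ be the total size of the cells ever moved to level $\ell$. Let $E_\ell$ be the total size of those whose level-$\ell$ move gave a label that $g^\star$ disagrees with. Any other record occurs at a heavy cell at level $2p-1$. There $z$ is within $\rho$ of $g^\star(x)$ and more than $2\rho$ from the label, so $g^\star$ disagrees with the label. Each cell is recorded at most once, and heavy cells have size $1$. Hence

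$$\#\text{keys}\le s+E_{2p-1}.\tag{5}$$

**Step 2 (total load).** Put $\Lambda:=\sum_\ell\eta_\ell E_\ell$ and $u_{\rm tot}:=\sum_\ell\eta_\ell A_\ell$. Consecutive moves of a cell give labels more than $2\rho$ apart, so $g^\star$ disagrees with at least one of them. Thus $A_\ell\le E_{\ell-1}+E_\ell$ for $\ell\ge2$. By (2), $\eta_1A_1\le HB$. Since $\eta_\ell=B\eta_{\ell-1}$,

$$u_{\rm tot}\le HB+B\Lambda+\Lambda\le B(H+2\Lambda).\tag{6}$$

**Step 3 (the potential).** Consider a round with load $u$ and initial total weight $W$. Each move has load at most $1$, so $u<2$. Each move installs a consensus, so $\sum_gw(g)u(g)\le\gamma uW$.

The total weight after the round is therefore at most $W(1+\gamma u/2)$. If the round contains one of the $s$ records from Step 1, it is at most $W(1-\gamma+\gamma u/2)$. So the final total weight is at most

$$2^H\exp(\gamma u_{\rm tot}/2-\gamma s).$$

By Lemma 1, $g^\star$ is never eliminated. Since $1+v\ge2^v$ on $[0,1]$, its final weight is at least $2^{\Lambda/2}$. Take logarithms, and use (6) and $\gamma=1/(8B)$:

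$$\Big(\frac{\ln2}2-\frac18\Big)\Lambda+\frac s{8B}\le\Big(\ln2+\frac1{16}\Big)H.$$

The coefficient of $\Lambda$ exceeds $0.22$, and the right side is below $0.76H$. Hence

$$\Lambda\le4H,\qquad s+B\Lambda\le7HB.\tag{7}$$

Since $E_{2p-1}\le B\Lambda$, (5) gives at most $7HB$ keys. Also $E_{2p}\le\Lambda\le4H$.

**Step 4 (retention).** A label under which an arrival is accepted lies within $3\rho$ of $g^\star(x)$. At the end of the last pass, a visited cell $x$ is in one of four states.

*It was recorded.* Its label is within $4\rho$ of the recorded $z$, hence within $5\rho$ of $g^\star(x)$.

*It was sealed after arrival $t$.* The arrivals $t-T,\dots,t$ include a visit to $x$. The cell was open and the visit was not recorded, so it was accepted. The final label is within $6\rho+3\rho=9\rho$ of $g^\star(x)$.

*It is still open.* Take visits at times $t_0,t_0+T,\dots,t_0+(p-1)T$. All were accepted, so the level at the first was at least $1$. Suppose at most one move occurred between two consecutive visits in this list. Then every label in that window is one of the two accepted labels. These are within $6\rho$ of each other, so $x$ would have been sealed. The level therefore rises by at least two between consecutive visits, and is at least $2p-1$ at the last. An open cell has level at most $2p-1$, so no later move occurred. The final label is within $3\rho$ of $g^\star(x)$.

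*It reached level $2p$.* Then $x$ is light. Either its label is within $\rho$ of $g^\star(x)$, or $x$ is counted in $E_{2p}$.

By Assumption 1, every visited cell not counted in $E_{2p}$ has error at most $9\rho+\varepsilon=55\varepsilon$. If $\delta=0$ there are no light cells. Otherwise a light cell has $\pi(x)=\delta\sigma(x)/(4H)$, so the lost mass is at most $\delta E_{2p}/(4H)\le\delta$.

For $p=1$ nothing is sealed, and the error is at most $5\rho+\varepsilon=31\varepsilon$. The learner does not use $T$, so this holds for every prefix of the stream.

**Step 5 (served forecasts do not change).** Let $p=1$ and $\delta=0$, so every cap is $1$. If the first visit to $x$ is recorded, the cell is closed. If it is accepted with guess $z$, the cell is at its cap and cannot move. Any later guess at $x$ is within $2\rho$ of $z$ by Lemma 1, hence within $4\rho$ of the label. A later record therefore keeps the label.

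**Step 6 (what is stored).** The memory is the chronological log of experts and keys. The guess $z$ attached to a key is determined by its cell and the experts earlier in the log. Steps 1 and 3 of the router are deterministic, and accepted or ignored arrivals change no weight or label. For $p=1$, the log thus determines the router's entire configuration.

For $p\ge2$, also store the arrival number of each key, the current arrival number and, after the first pass, $T$. Labels change only before the first arrival and between a record and the next arrival. So these data determine the label history and every sealing, by induction on the arrival number. Counting bits gives (1). □

**Proposition 1 (Scratch space).** *Let $p=1$ and $\delta=0$. Given read-only public tables of the distance comparisons used above, updating and decoding take $O(HB(H+q+\log N))$ bits of total space.*

*Proof.* Every round but the last has load at least $1$ or contains a record. By (6) and (7), there are $O(HB)$ rounds. Multiplying all weights by $2B$ in each round keeps them integral. A configuration is then a table of length $\operatorname{poly}(2^H,2^q,N)$.

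One round is computed from the previous table and the log by counting, iterated addition, multiplication and comparison. These operations, and the computation of guesses, take space logarithmic in the table length. Compose the rounds by recomputing each bit of an intermediate table when it is needed. The space costs add. □

In particular, the one-pass exponent for $\kappa=0$ in Corollary 1 is unchanged when scratch space is charged.

## C PROOF OF THEOREM 2 FOR ONE PASS

**Blocks.** This paragraph is also used in Appendix D. Identify the two laws with $0$ and $1$, and round each forecast to the nearer one. Given an integer $1\le h\le H$, put $b:=\lfloor4\delta N/h\rfloor+1$. Then

$$\delta N<\frac{hb}4,\qquad \frac N{hb}\ge\frac1{4\delta+h/N}\ge\frac K{17}.\tag{8}$$

Group the cells into blocks of size $b$. Our drifts are constant on blocks and zero on unused cells, and our streams serve whole blocks. Predict each block by majority vote. A wrongly predicted served block contains at least $b/2$ lost cells. So a successful learner errs on fewer than $h/2$ served blocks. We specify a distribution on inputs and fix all coins so that the success probability is still at least $2/3$.

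**The family.** Let $\beta:=2^{-21}$, $h:=\lfloor H/C_0\rfloor$ and $n:=\lfloor\sqrt{N/(hb)}\rfloor$. By (8), taking $C_0$ large and $\beta_0$ small ensures $\beta n\ge32$. Use $n$ groups of blocks, each a copy of $\Omega:=[h]\times[n]$.

A *hole* is a subset of $\Omega$ with one element in each of the $h$ rows. Call $O\subseteq\Omega$ *small* if $|O|\le\beta hn$. Say that $O$ *catches* a hole $S$ if $|O\cap S|\ge h/2$.

By (F1), a fixed small set catches a uniform hole with probability at most $(2e\beta)^{h/2}\le2^{-9h}$. Draw a list of $hn2^{9h}$ independent uniform holes. By (F1) again, a fixed small set catches $6hn$ or more of them with probability at most $2^{-6hn}$. There are at most $2^{hn}$ small sets. We can therefore fix a list in which

$$\text{every small set catches at most a fraction }6\cdot2^{-9h}\le2^{-6h}\text{ of the holes.}\tag{9}$$

For a group $i$ and a listed hole $S$, let $g_{i,S}$ equal $1$ on $\Omega\setminus S$ in group $i$ and $0$ everywhere else. There are at most $hn^22^{9h}\le N2^{9h}\le2^H$ such maps.

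**The stream.** Draw $S_1,\dots,S_n$ independently and uniformly from the list. First serve $S_i$ in group $i$, for every $i$, with value $0$. Let $\Sigma$ be the resulting state.

Next draw, independently, a uniform group $I$ and a uniform subset $Q\subseteq\Omega$. Serve $U:=Q\setminus S_I$ in group $I$ with value $1$. The whole stream agrees with $g_{I,S_I}$.

Let $O\subseteq\Omega$ be the set of blocks of group $I$ that are finally predicted to be $0$. Success implies that $O$ catches $S_I$ and that $|O\cap U|<h/2$. Suppose that $M\le\beta hn/16$.

**Small outputs rarely catch the hole.** The holes are independent, so $\mathbb I(S_I;\Sigma\mid I)\le M/n$. The set $U$ has entropy at most $hn$, and has entropy exactly $hn-h$ given $(S_I,\Sigma,I)$. Moreover, $S_I$ is independent of $I$, and $O$ is a function of $(\Sigma,I,U)$. Hence

$$\mathbb I(S_I;O)\le M/n+h\le2h.$$

By (9) and (F2), the probability that $O$ is small and catches $S_I$ is at most $(2h+1)/(6h)\le1/2$.

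**Large outputs rarely avoid the new data.** If the learner succeeds and $O$ is not small, then $|O\cap Q|<3h/2\le|O|/4$. For a fixed such $O$, Hoeffding's inequality bounds the probability of this by $e^{-\beta hn/8}$. Given $I$, the decoder can produce at most $2^M$ sets $O$. The total probability is at most $2^Me^{-\beta hn/8}\le e^{-2}$.

The learner succeeds with probability at most $1/2+e^{-2}<2/3$, a contradiction. Hence $M>\beta hn/16=\Omega(H\sqrt K)$, by (8). □

## D PROOF OF THEOREM 2 FOR SEVERAL PASSES

**The tree game.** Let $r:=2p$, and take the complete $n$-ary tree of depth $r$, with $n\ge2$. Every internal node points to an independent uniform child. Bob holds the pointers at even depths and Alice holds those at odd depths. Following the pointers from the root gives a path $v_0,\dots,v_r$. Bob also holds an independent uniform set $Q$ of leaves. Call this product distribution $\nu$.

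Let $S$ be the set of leaves whose root paths follow Alice's pointer at every odd depth. Let $U$ be the set of leaves in $Q$ whose root paths follow Bob's pointer at every even depth. The players send $r$ alternating messages, starting with Alice. The transcript determines a set $O$ of leaves. They *win* if $v_r\in O$ and $O\cap U=\varnothing$.

**Lemma 2.** *A deterministic protocol whose messages have $k$ bits each, where $1\le k\le n/(32r)^2$, wins with probability less than $1/8$ under $\nu$.*

*Proof.* Let $\Gamma_\ell$ consist of $v_\ell$ and the first $\ell$ messages. Let $\Phi_\ell$ be the pointers in the subtree at $v_\ell$, indexed relative to $v_\ell$. Call a law of $(\Gamma_\ell,\Phi_\ell)$ *ideal* if $\Phi_\ell$ is uniform and independent of $\Gamma_\ell$. We show, for $\ell\le r-1$, that the true law is within total variation distance $\ell\sqrt{k/n}$ of an ideal law. This is clear for $\ell=0$.

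Let $m$ be message $\ell+1$. Its sender does not hold the pointer $J$ at $v_\ell$. Write $\Phi_\ell=(J,X,Y)$, where $X_j$ and $Y_j$ are the sender's and the receiver's pointers in the $j$th child subtree. Fixing $\Gamma_\ell$ restricts the inputs to a rectangle, so they remain independent. Given $(\Gamma_\ell,\Phi_\ell)$, the law of $m$ therefore depends only on $(\Gamma_\ell,X)$.

Generate $m$ by this same kernel under the ideal law, defining the kernel arbitrarily where necessary. This does not increase the total variation distance. Under the ideal law the $X_j$ are independent given $\Gamma_\ell$, and $(J,Y)$ is uniform and independent of $(\Gamma_\ell,X,m)$. Consequently $(X_J,Y_J)$ is uniform and

$$\mathbb I(X_J,Y_J;\Gamma_\ell,m,J)=\frac1n\sum_j\mathbb I(X_j;m\mid\Gamma_\ell)\le\frac kn.$$

Now $\Phi_{\ell+1}=(X_J,Y_J)$, and $\Gamma_{\ell+1}$ is determined by $(\Gamma_\ell,m,J)$. Pinsker's inequality completes the induction.

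At $\ell=r-1$ the array $X$ is empty. So under the ideal law, the last pointer is uniform and independent of $v_{r-1}$ and the whole transcript. Let $O'$ be the set of children of $v_{r-1}$ that lie in $O$. Then

$$\Pr\big[v_r\in O',\ |O'|\le n/32\big]\le\tfrac1{32}+r\sqrt{k/n}\le\tfrac1{16}.$$

A child of $v_{r-1}$ lies in $U$ exactly when it lies in $Q$. Given all the pointers, $O'$ has at most $2^{rk}$ possible values. Hence

$$\Pr\big[|O'|>n/32,\ O'\cap Q=\varnothing\big]\le2^{rk-n/32}\le2^{-n/64}<\tfrac1{16},$$

since $n\ge4096$. A win implies one of these two events. □

**The family.** Put $h:=\lfloor H/\log_2N\rfloor$, take $b$ as in Appendix C, and let $n:=\lfloor(N/(hb))^{1/r}\rfloor$. Assume for now that $n\ge2$. Use $h$ trees whose leaves are blocks.

A drift selects one leaf $v$ in each tree. It gives each leaf of that tree the parity of the depth of its lowest common ancestor with $v$. There are at most $N^h\le2^H$ drifts.

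Let $\mu$ be $\nu$ conditioned on $v_r\notin Q$, an event of probability $1/2$. Draw independent instances $\zeta^1,\dots,\zeta^h$ from $\mu$. The stream serves all the sets $S$ with value $0$, and then all the sets $U$ with value $1$.

A leaf of $S$ either equals $v_r$ or leaves the pointer path at an even depth. A leaf of $U$ leaves it at an odd depth. The stream thus agrees with the drift that selects the end $V^i$ of the pointer path in each tree $i$.

By passing the learner's state back and forth, the players obtain a protocol with $r$ messages of $M$ bits. Let $\Pi$ be its transcript, and in each tree let $O$ be the set of leaves predicted to be $0$. A successful learner is entirely correct on the served blocks of at least half the trees. So the players win in a uniformly chosen tree with probability at least $1/3$.

**Isolating one tree.** Given $V^j$, the two players' parts of $\zeta^j$ are independent, because $\{v_r=v,\ v\notin Q\}$ is a rectangle. On a single input $\zeta\sim\mu$, the players can therefore proceed as follows. They publicly draw a uniform index $i$ and the ends $V^{-i}$ of the other paths. They put $\zeta$ in position $i$, privately sample their parts of the other instances, and run the protocol.

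The instances are independent given $V=(V^1,\dots,V^h)$, so $\sum_i\mathbb I(\zeta^i;\Pi\mid V)\le rM$. Since $V^i$ is a function of $\zeta^i$ with at most $n^r$ values,

$$\mathcal I:=\frac1h\sum_i\mathbb I(\zeta^i;\Pi\mid V^{-i})\le r\log_2n+\frac{rM}h.$$

**Compression.** Apply (F3) to each message in turn. Take $P_0$ to be its law given the public coins and the earlier messages. Take $P$ to be its law given the sender's input as well. In a private-coin protocol, further conditioning on the receiver's input does not change $P$. By the chain rule, the expected divergences sum to $\mathcal I$.

This simulates the transcript exactly, using $r$ messages of expected total length $O(\mathcal I+r)$. Cut off or pad every message at a suitable length $k=O(\mathcal I+r)$. By Markov's inequality, this loses at most $1/12$ in winning probability. Fix all coins, and let a player send an arbitrary message whenever the simulation is undefined.

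The resulting deterministic protocol wins with probability at least $1/4$ under $\mu$, hence at least $1/8$ under $\nu$. Lemma 2 forces $k>n/(32r)^2$. Thus $M/h+\log_2n=\Omega(n/p^3)$. By (8), $n\ge K^{1/r}/10$. So for an absolute constant $\beta_1>0$,

$$M\ge\beta_1\frac{HK^{1/(2p)}}{p^3\log_2N}-H.\tag{10}$$

**The remaining range.** Take instead all $2^H$ labelings of $H$ blocks of size $\lfloor N/H\rfloor$, and serve every block under a uniform labeling. A successful learner errs on at most $4\delta H\le H/100$ blocks. Each final state is that close to at most $2^{H/10}$ labelings. Hence $2^{M+H/10}\ge\frac232^H$, and $M\ge H/2$.

If $n<2$, then $K^{1/(2p)}\le10$ and this bound already gives (3). Otherwise choose the harder of the two families, and combine (10) with $\max\{a-H,H/2\}\ge a/3$. □

## E PROOFS OF THE COROLLARIES

**Proof of Corollary 1.** For the upper bound, take $\varepsilon=\alpha/55$ and the nets of Section 3.1. Then $N=O(\alpha^{-D})$ and $H=\tilde O(\alpha^{-\kappa})$. Since $HB\le H+H^{1-1/(2p)}N^{1/(2p)}$, Theorem 1 gives (4).

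For the lower bound, let $s_j:=R2^{-j}$. A maximal set that contains $c_\circ$ and has pairwise distances greater than $s_j$ is an $s_j$-net. It therefore contains $N_j:=\lceil a_12^{jD}\rceil-1$ points $z_1,\dots,z_{N_j}$ other than $c_\circ$. Put

$$H_j:=\min\big\{N_j,\lceil2^{j\kappa}+C_0\log_2N_j\rceil\big\}.$$

For all large $j$, Theorem 2 with $\delta=0$ supplies a binary family $\mathcal G_j$ on these points. Fix a unit vector $\mathbf u\in\mathbb R^d$. For $g\in\mathcal G_j$, define

$$\tau_g(c):=\mathbf u\,L\max_{x:\,g(x)=1}\big(s_j-d_{\mathcal C}(c,z_x)\big)_+,$$

where an empty maximum is zero. This map is $L$-Lipschitz, vanishes at $c_\circ$, and satisfies $\tau_g(z_x)=Ls_jg(x)\mathbf u$. Let $\mathcal F\subseteq\mathcal T_L^0$ consist of the corresponding drifts for all large $j$, together with the constant drift $\nu_0$.

The $W_2$ distance between two translates of $\nu_0$ is the distance between their shifts. So at scale $\varepsilon$, the constant drift covers every layer with $Ls_j\le\varepsilon$. The other layers contain at most $\sum_{j:Ls_j>\varepsilon}2^{H_j}$ drifts. The logarithm of this number is $O(\varepsilon^{-\kappa}+\log(1/\varepsilon))$, so $\mathcal F$ is a $\kappa$-family.

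Given a small $\alpha$, take the largest $j$ with $Ls_j>2\alpha$. After rescaling distances, an $(\alpha,0)$-retaining learner for $\mathcal F$ is a learner for $\mathcal G_j$ with accuracy below $1/2$. Theorem 2 gives $M=\tilde\Omega\big(H_j^{1-1/(2p)}N_j^{1/(2p)}\big)$, which matches (4). □

**Proof of Corollary 2.** By the Sauer–Shelah lemma, $H=O(V\log N)$. Apply Theorem 1 with singleton cells, $p=1$, $\varepsilon=0$, $q=1$ and $\delta=\xi/(2\chi)$. Feed the learner $m=\lceil200kN/\xi\rceil$ samples from each task. This needs a counter of $O(\log m)$ bits.

For a task with input law $\mathcal D$, the expected mass of unseen points is $\sum_x\mathcal D(x)(1-\mathcal D(x))^m\le N/m$. By Markov's inequality and a union bound, with probability $0.99$ this mass is at most $\xi/2$ for every task. The points that were seen but lost have $\mathcal D$-mass at most $\chi\delta=\xi/2$. Finally, $B=O(\sqrt{\chi/\xi})$, which gives the stated memory. □
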